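# A Short Proof of the Sample Complexity of Reinforcement Learning with Approximate Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Shi, Chen, Wu and Wierman (2024) bound the number of samples needed to estimate the optimal Q-function of an approximately factorized Markov decision process (MDP). Their bound scales with the sizes of a few components and has the optimal dependence $\epsilon^{-2}(1-\gamma)^{-3}$ on accuracy and horizon. We give a short proof based on one observation: for $\lambda$ of either sign, $\lambda^{-1}\log(1+\lambda Q^*)$ nearly satisfies one side of the empirical Bellman equation. Checking this takes only Markov's inequality and concavity of the logarithm. The same observation proves the guarantee for their model-free algorithm. The original statements are false without corrections, which concern a norm, an iteration count, and samples shared by correlated components. We justify each correction by a counterexample.

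## 1 Introduction

In reinforcement learning (RL) with a generative model, estimating the optimal Q-function to accuracy $\epsilon$ takes on the order of $|\mathcal S||\mathcal A|\epsilon^{-2}(1-\gamma)^{-3}$ samples, up to a logarithm (Azar et al., 2012). This cost is exponential in the dimension of the state. Lu et al. (2024) reduce it by approximating the transition kernel with a product of small kernels and letting one sample serve several of them.

The hard part of such a bound is the exponent $3$ on the horizon, since Hoeffding's inequality and contraction give only $4$. The usual route, which Lu et al. follow, has four stages. One bounds the error through the resolvents of two policies, applies Bernstein's inequality, transfers variances between the true and empirical models, and invokes a law of total variance. We replace all four by two short lemmas about the logarithm.

### 1.1 Contributions

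**A Short Proof for the Model-Based Algorithm.** Let $H=(1-\gamma)^{-1}$, and let $\widehat P$ be estimated from $N$ independent samples. Markov's inequality shows that each entry of
$$\widehat P\log(1+\lambda V^*)\le\log(1+\lambda PV^*)+L/N$$
holds with probability at least $1-e^{-L}$. The Bellman equation writes $Q^*$ as a convex combination of $Hr$ and $PV^*$, so concavity turns this into a Bellman inequality for $\lambda^{-1}\log(1+\lambda Q^*)$. Using both signs of $\lambda$ gives the error bound $2\sqrt{H^3L/N}$ for every $N$ (cf. Theorem 1). The proof involves no policy, resolvent, or variance of a value function.

**The Same Lemmas for the Model-Free Algorithm.** The two lemmas also control the reference operator in variance-reduced Q-learning. A single recursion then replaces the original two-phase analysis (cf. Theorem 2).

**Necessary Corrections.** The theorems of Lu et al. cannot be proved exactly as printed. Two problems are slips: the transition error must be measured in the row-wise $\ell_1$ norm, and the number of value iterations needs a factor $H$. The third is substantive. When *correlated* components share samples, both theorems can fail. In that case we prove the model-based theorem with one extra term of order $1/N$, and the model-free theorem with a larger bias. Section 6 gives the counterexamples. All our remarks refer to the arXiv text of November 2024.

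### 1.2 Related Work

**Model-Based Algorithms.** The variance argument is due to Azar et al. (2012); see also Agarwal et al. (2019). For tabular MDPs, Zurek and Chen (2026) simplify its algebra and obtain the error $37\sqrt{H^3\log(16|\mathcal S||\mathcal A|/\delta)/N}$ for every $N$, starting from Bernstein-type inequalities. They also bound the loss of the empirical optimal policy, which we do not. Closest in spirit to our proof is a step in Chen et al. (2026), where an explicit nonlinear function of a value estimate is a supersolution for accumulated Bernstein errors. Bellman monotonicity is also central in Sidford et al. (2018).

**Model-Free Algorithms.** Variance-reduced Q-learning, and its analysis through a perturbed fixed point, are due to Wainwright (2019b). Our treatment of the inner loop condenses the argument of Wainwright (2019a,b).

**Factored MDPs.** A product of empirical marginals gives a multisample U-statistic (Kuntz et al., 2021). We handle it with the averaging device of Hoeffding (1963, Section 5). Lu (2026) uses a Jensen argument of this kind to prove a Bernstein inequality for factored kernels, and then applies the variance argument.

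**Logarithmic Transforms.** Taking a logarithm to make an exponential moment explicit is familiar from mean estimation (Catoni, 2012; Waudby-Smith and Ramdas, 2024) and off-policy evaluation (Sakhi et al., 2024). What we add is the passage of this transform through the Bellman equation, for which we know of no earlier source.

## 2 Model and Background

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$, and let $\mathcal X=\mathcal S\times\mathcal A$. Inequalities and functions of vectors are entrywise, and $\|\cdot\|$ is the sup norm. The Bellman operator of $(P,r)$ is $\mathcal BQ=r+\gamma P\max_aQ(\cdot,a)$. It is a monotone $\gamma$-contraction, and its fixed point $Q^*$ has entries in $[0,H]$. We write $V^*=\max_aQ^*(\cdot,a)$.

For any $Q$ and any constant $c$,
$$\mathcal BQ\le Q+c\ \Rightarrow\ Q^*\le Q+Hc,\qquad \mathcal BQ\ge Q-c\ \Rightarrow\ Q^*\ge Q-Hc.\tag{1}$$
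Indeed, the first hypothesis gives $\mathcal B(Q+Hc)\le Q+c+\gamma Hc=Q+Hc$, and one iterates $\mathcal B$. The second case is symmetric. This argument allows arbitrary real rewards.

Now let $Q'$ be the optimal Q-function of $(P',r')$, where each row of $P'$ is within $\zeta$ of that of $P$ in $\ell_1$. Since $\|V^*-H/2\|\le H/2$, we have $\|(P'-P)V^*\|\le\zeta H/2$. Applying (1) to the operator of $(P',r')$ at $Q=Q^*$ gives
$$\|Q'-Q^*\|\le H\|r'-r\|+\tfrac12\gamma H^2\zeta.\tag{2}$$

## 3 Approximate Factorization and Synchronous Sampling

We recall the setting of Lu et al. (2024).

### 3.1 Approximate Factorization

States and actions are vectors, and $x[Z]\in\mathcal X[Z]$ denotes the restriction of $x$ to a set $Z$ of coordinates. A scheme $\omega$ partitions the state coordinates into blocks $Z_1^S,\dots,Z_K^S$. It assigns to block $k$ a scope $Z_k^P$ of state-action coordinates. We write $U=|\mathcal X[\cup_kZ_k^P]|$.

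A kernel $P_k(s'[Z_k^S]\mid x[Z_k^P])$ is *feasible* if it arises from the $k$-th block marginal of $P$ by averaging the coordinates outside $Z_k^P$ against a fixed distribution. The reward is approximated by a sum of local rewards, $r_\omega(x)=\sum_ir_i(x[Z_i^R])$. Define
$$\Delta^P=\sup_{\text{feasible }P_1,\dots,P_K}\ \max_x\Big\|P(\cdot\mid x)-\bigotimes_kP_k(\cdot\mid x[Z_k^P])\Big\|_1,\qquad\Delta^R=\|r-r_\omega\|,$$
and let $\mathcal E_\omega=\gamma H^2\Delta^P+H\Delta^R$ be the misspecification bias. The printed definition of $\Delta^P$ takes the largest entry instead of the $\ell_1$ norm, although the original proof of the bias bound needs the latter.

### 3.2 Synchronous Sampling

The sampler has a fixed list of *queries* in $\mathcal X$. For each $k$ and each $z\in\mathcal X[Z_k^P]$, one query $q(k,z)$ with $q(k,z)[Z_k^P]=z$ is designated. A query may serve several components. One *round* draws a next state at every query, and all draws are independent.

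Lu et al. build the list from $\kappa_p\le K$ groups of disjoint scopes, and a scope contained in another reuses the queries of the larger one. Each group costs as many queries as its largest scope has values. With scopes sorted by decreasing size, a round therefore costs at most
$$D_p=\sum_{k\le\kappa_p}|\mathcal X[Z_k^P]|$$
samples. Our proofs apply to any list.

As in Lu et al., the local rewards are read exactly from a further $D_r=\sum_{i\le\kappa_r}|\mathcal X[Z_i^R]|$ queries, grouped in the same way. As in their proofs, we take $r_\omega\in[0,1]$. Clipping ensures this without increasing $\Delta^R$.

Let $Y_{k,i}(x)$ be block $k$ of the state drawn at $q(k,x[Z_k^P])$ in round $i$. Let $P_\omega(\cdot\mid x)$ be the product over $k$ of the laws of $Y_{k,1}(x)$. These objects depend on $x$ only through $x[\cup_kZ_k^P]$, so union bounds over $x$ cost a factor $U$. Averaging against point masses in the definition of feasibility gives, for every $x$,
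$$\|P(\cdot\mid x)-P_\omega(\cdot\mid x)\|_1\le\Delta^P,\qquad\|P(\cdot\mid x)-P^{\otimes}(\cdot\mid x)\|_1\le\Delta^P,\tag{3}$$
where $P^\otimes(\cdot\mid x)$ is the product of the block marginals of $P(\cdot\mid x)$.

We call the samples **decoupled** if $Y_{1,1}(x),\dots,Y_{K,1}(x)$ are independent for each $x$. This holds in each of the following cases:

- The blocks of the next state are independent given $x$. This covers every factored MDP, and every scheme whose transition error comes from ignoring dependence on coordinates of $x$.
- The MDP is arbitrary and no query is shared, which corresponds to $\kappa_p=K$.

## 4 Model-Based Reinforcement Learning

### 4.1 Algorithm

After $N$ rounds, form the product of empirical laws
$$\widehat P(\cdot\mid x)=\bigotimes_{k=1}^K\Big(\frac1N\sum_{i=1}^N\delta_{Y_{k,i}(x)}\Big).$$
Let $\widehat{\mathcal B}$ be the Bellman operator of $(\widehat P,r_\omega)$. The output $\widehat Q_T$ is the result of applying $\widehat{\mathcal B}$ to the zero function $T$ times.

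### 4.2 Sample Complexity Guarantees

The proof of the following theorem is in Appendix B.

**Theorem 1.** *Fix any scheme $\omega$ and $\delta\in(0,1)$, and let $L=\log(4U/\delta)$. For all $N,T\ge1$, with probability at least $1-\delta$,*
$$\|\widehat Q_T-Q^*\|\le\mathcal E_\omega+\gamma^TH+2\sqrt{\frac{H^3L}{N}}+\frac{10K^2H^2L}{N}.\tag{4}$$
*The last term can be omitted if the samples are decoupled.*

*In particular, let $\epsilon\in(0,H]$, and suppose that the samples are decoupled or that $\epsilon\le H/K^2$. Then $\|\widehat Q_T-Q^*\|\le\epsilon+\mathcal E_\omega$ with probability at least $1-\delta$, provided that $T\ge H\log(3H/\epsilon)$ and the total number of samples satisfies*
$$D_\omega\ge\frac{40\big(\sum_{k\le\kappa_p}|\mathcal X[Z_k^P]|\big)\log\big(4|\mathcal X[\cup_kZ_k^P]|/\delta\big)}{\epsilon^2(1-\gamma)^3}+\sum_{i\le\kappa_r}|\mathcal X[Z_i^R]|.\tag{5}$$

**Comparison to the Original Statement.** Condition (5) is the sample bound in Theorem 1 of Lu et al., including its logarithm, with $40$ and $4$ in place of their $576$ and $24$. They assert it for all $\epsilon<1$ whether or not the samples are decoupled. Example 3 below shows that this is false for every choice of constants. For correlated shared samples, the range of $\epsilon$ must shrink as $K$ grows. We do not claim that the threshold $H/K^2$ is sharp.

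**The Tabular Case.** For $K=1$ and a full scope, (4) shows that the empirical optimal Q-function has error at most $2\sqrt{H^3\log(4|\mathcal S||\mathcal A|/\delta)/N}$. This contains the upper bound of Azar et al. (2012).

## 5 Model-Free Reinforcement Learning

### 5.1 Algorithm

One round yields a spliced next state $Y(x)=(Y_{1,1}(x),\dots,Y_{K,1}(x))$ for each $x$. It defines the one-sample operator $Q\mapsto r_\omega+\gamma\max_aQ(Y(\cdot),a)$.

The algorithm VRQL-AF starts from $\overline Q_0=0$. In epoch $\tau=1,\dots,T$, it averages $N_\tau$ fresh one-sample operators into $\overline{\mathcal B}$ and sets $Q_0=\overline Q_{\tau-1}$. With fresh one-sample operators $\widehat{\mathcal B}_t$, it then iterates
$$Q_{t+1}=(1-\eta_t)Q_t+\eta_t\big(\widehat{\mathcal B}_tQ_t-\widehat{\mathcal B}_tQ_0+\overline{\mathcal B}Q_0\big),\qquad\eta_t=\frac1{1+(1-\gamma)(t+1)}.$$
The epoch returns $\overline Q_\tau=Q_M$.

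### 5.2 Sample Complexity Guarantees

Set $J=0$ if the samples are decoupled. Otherwise, let $J\le K/2$ be the largest number, over $x$, of queries that supply two or more blocks of $Y(x)$. The proof of the following theorem is in Appendix C.

**Theorem 2.** *Fix any scheme $\omega$ and $\epsilon,\delta\in(0,1)$. Take*
$$T=\Big\lceil\log_2\frac{2\sqrt H}{\epsilon}\Big\rceil,\qquad N_\tau=\Big\lceil50\cdot4^\tau H^2\log\frac{6TU}{\delta}\Big\rceil,\qquad M=\Big\lceil10^5H^3\log\frac{6TUH}{\delta}\Big\rceil.$$
*With probability at least $1-\delta$,*
$$\|\overline Q_T-Q^*\|\le\epsilon+H\Delta^R+\tfrac{1+J}2\gamma H^2\Delta^P.$$
*This is at most $\epsilon+\mathcal E_\omega$ when $J\le1$, and in particular for decoupled samples. For an absolute constant $c$, the number of samples is at most*
$$c\,D_pH^3\epsilon^{-2}\log(6UH/\delta)\log(2H/\epsilon)+D_r.$$

This is the sample bound in Theorem 2 of Lu et al. The parameters have the same orders as theirs, except that we restore $\delta$ inside the logarithm in $N_\tau$.

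## 6 Counterexamples to the Uncorrected Statements

The proofs of Theorems 1 and 2 do not use this section.

### 6.1 The Iteration Count and the Norm

**Example 1.** With one state, one action and $r=1$, the error of $\widehat Q_T$ is $\gamma^TH\ge H-T$. The printed count $T=O(\log(H/\epsilon))$ is therefore too small.

In the remaining examples there is one action, $\gamma=1/2$, and $Z_k^S=Z_k^P=\{k\}$. Every row of $P$ equals one law $\mu$. The reward is the indicator of a set $E$, taken as a single reward component. Hence $Q^*=r+\mu(E)$ and $\mathcal E_\omega=2\Delta^P$.

**Example 2.** Let $\mathcal S=\{\pm1\}^4$, and let $\mu$ be uniform on $E=\{s:\prod_ks_k=1\}$. The marginals are uniform, so the entrywise definition of $\Delta^P$ would give $\mathcal E_\omega=1/8$. However, $Q^*=r+1$, while $\widehat Q_T\to r+1/2$ as $N,T\to\infty$.

### 6.2 Correlated Components That Share Samples

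On $\{\pm1\}^K$, with $\theta=1/20$ and $0\le t\le\theta$, define
$$\mu_t=(1-\theta)\,\mathrm{Unif}+\tfrac{\theta+t}2\delta_{(1,\dots,1)}+\tfrac{\theta-t}2\delta_{(-1,\dots,-1)}.$$
Each coordinate has mean $t$ under $\mu_t$. Take $\mu=\mu_0$. Then $\Delta^P\le2\theta$ and $\mathcal E_\omega\le1/5$.

**Example 3 (model-based).** Let $\mathcal S=\{\pm1\}^K$ with $K>1600$ odd, and let $E=\{s:\sum_ks_k>0\}$, so that $Q^*=r+1/2$. The scopes are disjoint, so the sampler uses two queries, each serving all components.

Put $t=2/\sqrt K$. Then $\mathrm{KL}(\mu_t\|\mu)\le\chi^2(\mu_t\|\mu)\le t^2/\theta=80/K$. By Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 2.1.10), the empirical law of $N$ draws from $\mu$ lies in any fixed neighborhood of $\mu_t$ with probability at least $e^{-N(\mathrm{KL}(\mu_t\|\mu)+o(1))}$. This happens at both queries with probability at least $e^{-N(160/K+o(1))}$.

By Hoeffding's inequality, independent signs of mean $t$ fall in $E$ with probability at least $1-e^{-2}>0.85$. For a small enough neighborhood we therefore have $\widehat P(E\mid x)\ge0.85$ for all $x$. Then $\widehat Q_T\ge r+0.85(1-2^{1-T})>r+0.8$ for $T\ge6$. The error thus exceeds $\epsilon+\mathcal E_\omega$ for $\epsilon=1/20$.

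The original theorem, with constants $c_0,c_1$ in place of $40,4$ in (5), would bound the probability of this event by $c_12^Ke^{-N/(3200c_0)}$. Fixing $K>512000\,c_0$ and letting $N\to\infty$ gives a contradiction.

**Example 4 (model-free).** Keep $\mu$, but enlarge the alphabet of each coordinate to $100$ symbols $a_1,\dots,a_{100}$, which include $\pm1$. The queries are the constant vectors $(a_j,\dots,a_j)$. Split $K=10^4$ coordinates into $100$ bundles of size $100$. Let $E$ be the set of states that are constant on some bundle, so $\mu(E)\le\theta+100\cdot2^{-99}$.

Let $x$ equal $a_j$ on bundle $j$. The bundles of $Y(x)$ come from different queries, so $\mathbb P(Y(x)\in E)\ge1-(1-\theta)^{100}>0.99$. The optimal Q-function $Q_\sharp$ of the spliced kernel therefore satisfies
$$Q_\sharp(x)-Q^*(x)\ge0.99\gamma-\mu(E)>0.4.$$
Appendix C shows that VRQL-AF approximates $Q_\sharp$ to within $\epsilon$. Its bias is thus more than $2\mathcal E_\omega$.

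## 7 Conclusion

The $(1-\gamma)^{-3}$ rate under approximate factorization follows from Markov's inequality, concavity of the logarithm, and Bellman monotonicity. Sharing samples is free when the components are independent. When they are correlated, sharing adds a lower-order term for the model-based algorithm and a bias for the model-free one. The best dependence of that lower-order term on $K$ is left open.

## References

- Agarwal, A., Jiang, N., Kakade, S., and Sun, W. (2019). *Reinforcement Learning: Theory and Algorithms*. Monograph draft.
- Azar, M. G., Munos, R., and Kappen, H. J. (2012). On the sample complexity of reinforcement learning with a generative model. *ICML*.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chen, Z., Lu, C., and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
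- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Kuntz, J., Crucinio, F. R., and Johansen, A. M. (2021). Product-form estimators: exploiting independence to scale up Monte Carlo. arXiv:2102.11575.
- Lu, C. (2026). A minimax theory for strictly feasible reinforcement learning in factored CMDPs. arXiv:2612.09261.
- Lu, C., Shi, L., Chen, Z., Wu, C., and Wierman, A. (2024). Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591. A later version appeared at *ICML* 2025.
- Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., Yang, L., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
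- Wainwright, M. J. (2019a). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
- Wainwright, M. J. (2019b). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

# Appendices

## A Preliminary Lemmas

**Lemma 1.** *Let $Y_{k,i}\sim p_k$ be independent, for $k\le K$ and $i\le N$. Put $p=\bigotimes_kp_k$ and $\widehat p=\bigotimes_k(N^{-1}\sum_i\delta_{Y_{k,i}})$. For any fixed function $g>0$ and any $L>0$, with probability at least $1-e^{-L}$,*
$$\widehat p(\log g)\le\log p(g)+L/N.$$

*Proof.* Rescale $g$ so that $p(g)=1$. For $\sigma\in(\mathbb Z/N\mathbb Z)^K$, let
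$$\Pi_\sigma=\prod_{i=1}^Ng(Y_{1,i+\sigma_1},\dots,Y_{K,i+\sigma_K}),$$
with indices taken modulo $N$. The $N$ factors are independent and have mean one, so $\mathbb E\Pi_\sigma=1$. The geometric mean of the $\Pi_\sigma$ equals $\exp(N\widehat p(\log g))$. It is at most their arithmetic mean, so its expectation is at most one. Apply Markov's inequality. ∎

Next let $Q$ be the optimal Q-function of any pair $(P,r)$ with $r\in[0,1]$, and let $V=\max_aQ(\cdot,a)$. For $0<|\lambda|\le1/(2H)$, define
$$Q^\lambda=\lambda^{-1}\log(1+\lambda Q).$$
Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, we have, for $0<\alpha\le1/(2H)$,
$$Q-\alpha H^2\le Q^{\alpha}\le Q\le Q^{-\alpha}\le Q+\alpha H^2.\tag{6}$$

**Lemma 2.** *Let $\widehat P$ be any kernel satisfying $\widehat P\log(1+\lambda V)\le\log(1+\lambda PV)+\beta$. Then the Bellman operator $\widehat{\mathcal B}$ of $(\widehat P,r)$ satisfies*
$$\lambda\big(\widehat{\mathcal B}Q^\lambda-Q^\lambda\big)\le\lambda^2H+\gamma\beta.$$

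*Proof.* The Bellman equation reads $Q=(1-\gamma)Hr+\gamma PV$, where $Hr$ and $PV$ lie in $[0,H]$. By concavity,
$$\begin{aligned}\lambda Q^\lambda=\log(1+\lambda Q)&\ge(1-\gamma)\log(1+\lambda Hr)+\gamma\log(1+\lambda PV)\\&\ge\lambda r-\lambda^2H+\gamma\widehat P\log(1+\lambda V)-\gamma\beta\\&=\lambda\widehat{\mathcal B}Q^\lambda-\lambda^2H-\gamma\beta.\end{aligned}$$
The last line holds because $v\mapsto\lambda^{-1}\log(1+\lambda v)$ is increasing for either sign of $\lambda$, and so commutes with the maximum over actions. ∎

## B Proof of Theorem 1

Let $Q$ and $\widehat Q$ be the optimal Q-functions of $(P_\omega,r_\omega)$ and $(\widehat P,r_\omega)$, and let $V=\max_aQ(\cdot,a)$. By contraction, (2) and (3),
$$\|\widehat Q_T-Q^*\|\le\gamma^TH+\|\widehat Q-Q\|+H\Delta^R+\tfrac12\gamma H^2\Delta^P.\tag{7}$$
Put $\alpha=\sqrt{L/(NH)}$, so that $L/N=\alpha^2H$ and $2\sqrt{H^3L/N}=2\alpha H^2$. We may assume $\alpha\le1/(2H)$, since otherwise $\|\widehat Q-Q\|\le H\le2\alpha H^2$.

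**Step 1. Decoupled samples.** Apply Lemma 1 with $g=1+\lambda V$ to each of the $U$ rows and to both $\lambda=\pm\alpha$. With probability at least $1-\delta$, the hypothesis of Lemma 2 holds for $(P_\omega,r_\omega)$ with $\beta=\alpha^2H$, for both signs. Hence
$$\widehat{\mathcal B}Q^{\alpha}\le Q^{\alpha}+2\alpha H,\qquad\widehat{\mathcal B}Q^{-\alpha}\ge Q^{-\alpha}-2\alpha H.$$
By (1) and (6),
$$Q-2\alpha H^2\le Q^{-\alpha}-2\alpha H^2\le\widehat Q\le Q^{\alpha}+2\alpha H^2\le Q+2\alpha H^2.$$
Together with (7), this proves (4) without its last term.

**Step 2. Arbitrary samples.** Only the value of $\beta$ changes.

**Lemma 3** (Proof in Appendix D). *Fix $x$, $L\ge1$, and a function $g>0$ such that $\log g$ takes values in an interval of length $w>0$. With probability at least $1-2e^{-L}$,*
$$(\widehat P\log g)(x)\le\log\big((P_\omega g)(x)\big)+\frac LN+w\Big(\frac{\Delta^P}4+\frac{5K^2L}N\Big).$$

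Repeat Step 1 with Lemma 3 in place of Lemma 1, taking $w=2\alpha H$. The failure probability is at most $4Ue^{-L}=\delta$. The value of $\beta$ increases by $\alpha H(\Delta^P/2+10K^2L/N)$. The bound on $\|\widehat Q-Q\|$ increases by $\gamma H/\alpha$ times this amount, which is at most
$$\tfrac12\gamma H^2\Delta^P+10K^2H^2L/N.$$
Substituting into (7) proves (4).

**Step 3. Counting samples.** Under (5), the budget allows $N\ge\lfloor40H^3L/\epsilon^2\rfloor\ge36H^3L/\epsilon^2$ rounds. The square-root term in (4) is then at most $\epsilon/3$, and so is $\gamma^TH\le He^{-T/H}$. The last term is at most $10K^2\epsilon^2/(36H)$, which is below $\epsilon/3$ when $\epsilon\le H/K^2$. ∎

## C Proof of Theorem 2

Let $P_\sharp(\cdot\mid x)$ be the law of $Y(x)$. Let $\mathcal B$ be the Bellman operator of $(P_\sharp,r_\omega)$, and let $Q=Q_\sharp$ be its fixed point.

For decoupled samples, $P_\sharp=P_\omega$. In general, $P_\sharp(\cdot\mid x)$ is a product over queries. By (3), making the blocks from one shared query independent changes this product by at most $\Delta^P$ in $\ell_1$. The rows of $P_\sharp$ are therefore within $J\Delta^P$ of those of $P_\omega$, and within $(1+J)\Delta^P$ of those of $P$. By (2), it suffices to prove $d_T\le\epsilon$, where $d_\tau=\|\overline Q_\tau-Q\|$.

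We use the following form of the inequality of Hoeffding (1963). If $\xi_j$ are independent and centered, and each lies in an interval of length $2b$, then for fixed weights $a_j$,
$$\mathbb P\Big(\sum_ja_j\xi_j>b\sqrt{2L\textstyle\sum_ja_j^2}\Big)\le e^{-L}.\tag{8}$$

Fix an epoch $\tau$ and condition on its starting point $Q_0$. Define $\mathcal FQ'=\mathcal BQ'+\overline{\mathcal B}Q_0-\mathcal BQ_0$. This is a Bellman operator with a perturbed reward. Let $G$ be its fixed point.

**Step 1. $G$ is close to $Q$.** Put $L=\log(6TU/\delta)$ and $\alpha=\sqrt{L/(N_\tau H)}\le1/(2H)$. For $\lambda=\pm\alpha$,
$$\mathcal FQ^\lambda-Q^\lambda=\big(\overline{\mathcal B}Q^\lambda-Q^\lambda\big)+\big[(\overline{\mathcal B}Q_0-\overline{\mathcal B}Q^\lambda)-(\mathcal BQ_0-\mathcal BQ^\lambda)\big].$$
Multiply both sides by the sign of $\lambda$. The first term is then at most $2\alpha H$, by Lemma 1 (with $Y(x)$ as a single block) and Lemma 2. The second is a centered average of $N_\tau$ independent terms. Since $\|Q_0-Q^\lambda\|\le d_{\tau-1}+\alpha H^2$ by (6), inequality (8) bounds it by $(d_{\tau-1}+\alpha H^2)\sqrt{2L/N_\tau}$.

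These bounds hold for all entries and both signs, except with probability $4Ue^{-L}=2\delta/(3T)$. We have $H\sqrt{2L/N_\tau}\le1/10$ and $\alpha H^2\le2^{-\tau}\sqrt{H/50}$. Thus (1) and (6) give
$$\|G-Q\|\le2\alpha H^2+\frac{d_{\tau-1}+\alpha H^2}{10}\le\frac{d_{\tau-1}}{10}+0.3\cdot2^{-\tau}\sqrt H.\tag{9}$$

**Step 2. The inner loop approaches $G$.** Condition also on $\overline{\mathcal B}$. Put $b=\|Q_0-G\|$ and $w_t=1+t/H$, so that $\eta_t=1/w_{t+1}$. The vectors
$$\xi_t=(\widehat{\mathcal B}_tG-\widehat{\mathcal B}_tQ_0)-(\mathcal BG-\mathcal BQ_0)$$
are independent and centered, and each entry lies in an interval of length $2b$.

Let $W_0=0$ and $W_{t+1}=(1-\eta_t)W_t+\eta_t\xi_t$. The weights of the $\xi_j$ in $W_t$ are nonnegative and sum to at most one. Each is at most $1/w_t$, by induction from $(1-\eta_t)/w_t\le1/w_{t+1}$. Their squares therefore sum to at most $1/w_t$. With $L'=\log(6TUM/\delta)$, inequality (8) gives
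$$\|W_t\|\le b\sqrt{2L'/w_t}\quad\text{for all }t\le M,$$
except with probability $\delta/(3T)$.

The remainder $R_t=Q_t-G-W_t$ satisfies $R_{t+1}=(1-\eta_t)R_t+\eta_t(\widehat{\mathcal B}_tQ_t-\widehat{\mathcal B}_tG)$. By contraction and the identity $w_{t+1}-1+\gamma=w_t$,
$$w_{t+1}\|R_{t+1}\|\le w_t\|R_t\|+\|W_t\|.$$
Sum over $t<M$, using $\sum_{t=1}^{M}w_t^{-1/2}\le2H\sqrt{w_M}$ and $w_M\ge M/H$. This gives
$$\|Q_M-G\|\le\frac b{w_M}+(2H+1)\,b\sqrt{\frac{2L'}{w_M}}\le6b\sqrt{\frac{H^3L'}M}\le\frac b{10},\tag{10}$$
where the last step uses $L'\le17\log(6TUH/\delta)$.

**Step 3. Combining the epochs.** With probability at least $1-\delta$, both (9) and (10) hold in every epoch. Since $b\le d_{\tau-1}+\|G-Q\|$,
$$d_\tau\le0.1\,d_{\tau-1}+1.1\,\|G-Q\|\le\tfrac14d_{\tau-1}+2^{-\tau-1}\sqrt H.$$
Starting from $d_0\le H$, induction gives $d_\tau\le4^{-\tau}H+2^{-\tau}\sqrt H$. Hence $d_T\le\epsilon^2/4+\epsilon/2\le\epsilon$.

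Finally, let $\Lambda=\log(6UH/\delta)$. Since $4^T\le16H/\epsilon^2$ and $\log T\le T=O(\Lambda/\epsilon^2)$, the number of rounds is
$$\sum_\tau N_\tau+TM=O\big(H^3(\epsilon^{-2}+T)(\Lambda+\log T)\big)=O(H^3\epsilon^{-2}\Lambda T).$$
Each round costs at most $D_p$ samples, and $T=O(\log(2H/\epsilon))$. ∎

## D Proof of Lemma 3

By (3), a draw at a query $q$ can be coupled with a draw from $P^\otimes(\cdot\mid q)$ so that the two differ with probability at most $\Delta^P/2$. Do this independently for all queries and rounds. The new samples $Y'_{k,i}$ are decoupled and have the same marginals as the $Y_{k,i}$, where we suppress $x$. Lemma 1 therefore applies to their product estimator $\widehat P'$.

It remains to show that, with probability at least $1-e^{-L}$,
$$w^{-1}\big((\widehat P-\widehat P')\log g\big)(x)\le\Delta^P/4+5K^2L/N.\tag{11}$$
The left side is the average, over $\mathbf i\in\{1,\dots,N\}^K$, of
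$$h_{\mathbf i}=w^{-1}\big[\log g(Y_{1,i_1},\dots,Y_{K,i_K})-\log g(Y'_{1,i_1},\dots,Y'_{K,i_K})\big]\in[-1,1].$$
In particular, (11) is trivial if $N<K$, so assume $N\ge K$.

If the entries of $\mathbf i$ are distinct, both arguments of $g$ have law $P_\omega(\cdot\mid x)$, and they differ with probability at most $K\Delta^P/2$. Hence $\mathbb Eh_{\mathbf i}=0$ and $\mathbb Eh_{\mathbf i}^2\le K\Delta^P/2$. Put $\theta=1/(2K)$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
$$\mathbb Ee^{\theta h_{\mathbf i}}\le1+\theta^2K\Delta^P/2\le e^{\theta\Delta^P/4}.$$

Let $A$ be the average of $h_{\mathbf i}$ over tuples with distinct entries, and let $n=\lfloor N/K\rfloor\ge N/(2K)$. The first $nK$ entries of a permutation of the rounds split into $n$ disjoint tuples, whose $h$-values are independent. Averaging the sum of these values over all permutations gives $nA$. By Jensen's inequality, $\mathbb Ee^{\theta nA}\le e^{\theta n\Delta^P/4}$. By Markov's inequality, with probability at least $1-e^{-L}$,
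$$A\le\frac{\Delta^P}4+\frac L{\theta n}\le\frac{\Delta^P}4+\frac{4K^2L}N.$$
At most a fraction $K^2/(2N)$ of all tuples have a repeated entry, so the full average is at most $A+K^2/N$. Since $L\ge1$, this proves (11). ∎
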